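# Finite termination and the optimal rate in Liu's class of conjugate gradient methods on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained optimization; Conjugate gradient method; Exact line search; Finite termination; Convergence rate

**Abstract.** Liu's class of conjugate gradient methods limits the parameter $\beta_k$ to at most $u/\sigma$ times the Liu–Storey parameter in absolute value. When $u<\sigma$, this excludes the linear conjugate gradient method. In this paper, we determine how fast the members of the class can still be on strictly convex quadratics with exact line search. However small $u/\sigma$ is, and given a bound $\kappa$ on the condition number, we construct a member that attains the optimal asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, uniformly in the dimension and the starting point. It computes $\beta_k\ge0$ from earlier step lengths and gradient norms. When $u<\sigma$ and the first gradient is not an eigenvector, we also show that some problem-dependent choice of admissible parameters gives finite termination if and only if the ratio of the extreme active eigenvalues exceeds $1+\sigma/u$.

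## 1. Introduction

In [1], J. Liu introduced a class of conjugate gradient methods by restricting the parameter of the Liu–Storey (LS) method [2], and studied its descent and global convergence properties. The class contains the steepest descent method, so its worst members are slow. The aim of this paper is to find out how fast its best members are.

To minimize a smooth function $f$ on $R^n$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.1}$$

where $g_k=\nabla f(x_k)$. The class of [1] is defined by

$$|\beta_k|\le t_k|\beta_k^{LS}|, \tag{1.2}$$

where

$$\beta_k^{LS}=-\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad t_k=\frac{c}{1+\mu_k},\qquad \mu_k=\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2},\qquad c=\frac u\sigma .$$

Here $0<u<1/2$, and $\sigma\in(0,1)$ is the curvature constant of the strong Wolfe line search. We call parameters satisfying (1.2) *admissible*.

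Let $f$ be a strictly convex quadratic with condition number at most $\kappa$, and let the line search be exact. If $c\ge1$, the class contains the linear conjugate gradient method. That method terminates, and its dimension-free rate

$$q_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1} \tag{1.3}$$

is optimal. If $c$ is small, every member is a small perturbation of steepest descent.

Steepest descent has the worst-case rate $(\kappa-1)/(\kappa+1)$, and it terminates only when $g_1$ is an eigenvector. Akaike [3] proved that its gradients approach a zigzag in the plane of two extreme eigenvectors; see [4–7] for further developments. De Klerk, Glineur and Taylor [8] found how much an unfavourable perturbation of the direction can worsen the rate. Das Gupta et al. [9] used their result to bound nonlinear conjugate gradient methods. Bounds obtained in this way are never better than that of steepest descent.

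It is known that the gradient method can be accelerated by giving up the exact line search. Young [10] used Chebyshev step lengths, and Pronzato and Zhigljavsky [11] and Kalousek [12] used inverse step lengths with the arcsine distribution. Relaxed steps [13] and steps designed for finite termination [14] have also been studied. We borrow from this literature the Chebyshev nodes and the observation that a gradient step of length $1/\lambda$ removes the eigenvalue $\lambda$. In our setting the step lengths cannot be chosen, so they have to be induced through $\beta_k$.

These facts lead us to ask whether finite termination and the rate (1.3) survive in the class when $c<1$. We show that a small $\beta_k$ rotates the zigzag, and that this gives control over the step lengths which the exact line search returns later.

In Section 2, we find the exact condition under which admissible parameters can give finite termination, and the best order of decay for nonnegative parameters. In Section 3, we give a specific method that attains (1.3) asymptotically for every $c>0$ when $\kappa$ is given, together with a local consequence for nonquadratic functions.

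## 2. The main results

We use the following assumption everywhere except in Corollary 3.1.

**Assumption (Q).**

(i) $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric positive definite with condition number at most $\kappa$.

(ii) The line search is exact, and $0<c<1$.

(iii) $g_1$ is neither zero nor an eigenvector of $A$.

If (iii) fails, at most one step is needed. An eigenvalue is *active* if $g_1$ has a nonzero component in its eigenspace. Let $\lambda_-<\lambda_+$ be the extreme active eigenvalues. We restrict $A$ to the smallest invariant subspace containing $g_1$. All rules below are unaffected by multiplying $f$ by a positive constant, so we also assume that the spectrum lies in $[1,\kappa]$.

The exact line search gives $g_{k+1}^Td_k=0$, $g_k^Td_k=-\|g_k\|^2$, and

$$\alpha_k=\frac{\|g_k\|^2}{d_k^TAd_k},\qquad \beta_k^{LS}=\frac{g_k^TAd_{k-1}}{d_{k-1}^TAd_{k-1}}. \tag{2.1}$$

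Write $\beta_k=\theta_k\beta_k^{LS}$, with $\theta_k=0$ if $k=1$ or $\beta_k^{LS}=0$. Put $s_k=\|g_k\|/\|g_{k-1}\|$. Since $g_k^TA^{-1}g_k=2f(x_k)$ decreases, we have $s_k\le\sqrt\kappa$.

**Lemma 2.1.** *Suppose Assumption (Q) holds, $g_k$ is neither zero nor an eigenvector, and*

$$-\frac{\lambda_-}{\lambda_+-\lambda_-}\le\theta_k<1. \tag{2.2}$$

*Then $g_{k+1}$ is neither zero nor an eigenvector.*

**Proof.** We omit the index $k$ and put $p=d+g$. By (2.1), $p^TAp=\theta g^TAp$.

Suppose that $v=g_{k+1}$ is zero or an eigenvector, and put $y=g-v=-\alpha Ad$. From $v^Td=0$ we get $v^Ty=v^TAy=0$. Hence

$$(\theta-1)\alpha g^TAp=\alpha d^TAp=\|g\|^2-\|y\|^2=\|v\|^2. \tag{2.3}$$

If $v=0$, then $g^TAp=0$, so $p=0$ and $g=\alpha Ag$. This is a contradiction.

If $v\ne0$, put $\omega=\|y\|^2/\|g\|^2\in(0,1)$. Since $y^TA^{-1}y=\alpha\|g\|^2$, we have $\alpha\ge\omega/\lambda_+$. The Cauchy–Schwarz inequality also gives $\alpha y^TAy\ge\omega\|y\|^2$. Using $(1-\omega)\|y\|^2=\omega\|v\|^2$, we obtain

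$$\alpha g^TAp=\alpha v^TAv+\alpha y^TAy-\|y\|^2\ge-\omega\Big(1-\frac{\lambda_-}{\lambda_+}\Big)\|v\|^2 .$$

With (2.3), this gives $(1-\theta)(1-\lambda_-/\lambda_+)>1$, contrary to (2.2). □

We call a step *plain* if $\theta_k=0$. If step $k-1$ is plain, then $g_k^Tg_{k-1}=0$, so $t_k=c$ and $\beta_k^{LS}=s_k^2$. Every $\theta_k\in[-c,c]$ is then admissible, and we call such a step *deflected*. Our constructions use only these two kinds of step.

Following [3], we describe a gradient $g\ne0$ by its *spectral measure* $\nu$. The mass of an eigenvalue is the squared norm of the component of $g/\|g\|$ in its eigenspace. Let $R(\nu)$ and $V(\nu)$ be the mean and variance.

A plain step has $\alpha=1/R$ and $s=\sqrt V/R$, and it multiplies $g$ by $I-\alpha A$. A plain step followed by a deflected step multiplies $g$ by $P(A)$, where

$$P(\lambda)=(1-\alpha\lambda)(1-\alpha'\lambda)-\alpha'\theta s^2\lambda,\qquad \alpha'=\frac{s^2}{\int\lambda(1-\alpha\lambda+\theta s^2)^2\,d\nu}. \tag{2.4}$$

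The new measure is proportional to $P^2\nu$. If $\theta\ge0$, then $P(1/\alpha)\le0$, so the zeros of $P$ are real.

We give the probability measures on $[1,\kappa]$ the Wasserstein distance of order one, which makes them a compact space. The formulas above make sense for every such measure with $V>0$, and they are continuous in $(\nu,\theta)$. For $\theta\in[0,c]$ they preserve the property $V>0$. This is clear for infinite support, and follows from Lemma 2.1 for finite support.

The first part of the next lemma is classical [3,5]. The second part says that plain steps cannot empty either end of the spectrum.

**Lemma 2.2.** *Let $\nu_0,\nu_1,\dots$ be generated by plain steps, with means $R_j$ and variances $V_j$, where $V_0>0$. Put $W_j(\lambda)=(\lambda-R_j)(\lambda-R_{j+1})-V_j$.*

*(i) $V_{j+1}\ge V_j$, with equality only if $\nu_j$ is carried by the two zeros of $W_j$.*

*(ii) For all real $\xi$, all $h>0$ and all $k\ge0$,*

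$$\nu_k([1,\xi+h])\ge\kappa^{-2}\min\Big\{h^2\nu_0([1,\xi]),\ \frac{V_0^2}{4\kappa^2}\Big\}. \tag{2.5}$$

*The same holds with $[\xi-h,\kappa]$ and $[\xi,\kappa]$ in place of the two intervals.*

**Proof.** We have $d\nu_{j+1}=V_j^{-1}(\lambda-R_j)^2d\nu_j$. Therefore

$$\int W_j\,d\nu_j=\int(\lambda-R_j)W_j\,d\nu_j=0,\qquad \int W_j^2\,d\nu_j=V_j(V_{j+1}-V_j).$$

Since $W_j(R_j)<0$, the polynomial $W_j$ has two real zeros. This proves (i).

For (ii), put $\zeta=\min\{\xi+h,R_0,\dots,R_k\}$, and for $j\le k$ define

$$G_j(\lambda)=(\zeta-\lambda)_+(R_j-\lambda),\qquad \Phi_j=\int G_j\,d\nu_j .$$

The function $G_j$ is convex because $\zeta\le R_j$. If $\ell_j$ is the affine function that agrees with $G_j$ at the zeros of $W_j$, then $(G_j-\ell_j)W_j\ge0$ everywhere. Hence, for $j<k$,

$$\Phi_{j+1}-\Phi_j=V_j^{-1}\int G_jW_j\,d\nu_j=V_j^{-1}\int(G_j-\ell_j)W_j\,d\nu_j\ge0 .$$

If $\zeta=\xi+h$, then $\Phi_0\ge h^2\nu_0([1,\xi])$. If $\zeta=R_j$, then

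$$\Phi_j=\int(R_j-\lambda)_+^2\,d\nu_j\ge\Big(\frac12\int|\lambda-R_j|\,d\nu_j\Big)^2\ge\frac{V_0^2}{4\kappa^2}.$$

Since $\Phi_k\le\kappa^2\nu_k([1,\xi+h])$, we get (2.5). The last statement follows by the reflection $\lambda\mapsto1+\kappa-\lambda$. □

For $a<b$ and $0<\phi<\pi/2$, let $Z(a,b,\phi)$ be the measure with mass $\cos^2\phi$ at $a$ and mass $\sin^2\phi$ at $b$. Its mean is $R=a+(b-a)\sin^2\phi$.

**Lemma 2.3.** *Let $A=\mathrm{diag}(a,b)$ and $g=(\cos\phi,\sin\phi)^T$. A plain step produces the measure $Z(a,b,\pi/2-\phi)$, and*

$$s=(b-a)\sin\phi\cos\phi/R. \tag{2.6}$$

*If a deflected step follows, the resulting gradient is a multiple of $(\cos(\phi+\eta),\sin(\phi+\eta))^T$, where $\eta=\arctan(\theta s)$. For $0\le\theta\le c$, we have $\phi+\eta<\pi/2$, the resulting measure is $Z(a,b,\phi+\eta)$, and both zeros of $P$ lie in $(a,b)$.*

**Proof.** The plain step gives $g'=s(\sin\phi,-\cos\phi)^T$. The next direction is

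$$-g'-\theta s^2g=-\frac{s}{\cos\eta}\big(\sin(\phi+\eta),-\cos(\phi+\eta)\big)^T,$$

and the next gradient is orthogonal to it.

The numbers $P(a)$ and $P(b)$ are positive at $\theta=0$. By Lemma 2.1, neither vanishes for $\theta\in[0,c]$. So the new gradient stays in the open first quadrant, and $\phi+\eta<\pi/2$ by continuity. The statement about the zeros follows from $P(R)\le0$. □

The angle can be read from the iteration. For $\psi\in(0,\pi/2)$, a *half-turn towards* $\psi$ consists of two plain steps, numbered $k-2$ and $k-1$, followed by a deflected step with

$$\hat\phi=\frac12\operatorname{arccot}\frac{\alpha_{k-1}/\alpha_{k-2}-1}{2s_k},\qquad \theta_k=\min\Big\{c,\ \max\Big\{0,\frac{\tan(\psi-\hat\phi)}{s_k}\Big\}\Big\}. \tag{2.7}$$

Here arccot takes values in $(0,\pi)$. A *turn towards* $\psi$ is a half-turn towards $\pi/2-\psi$ followed by a half-turn towards $\psi$. It has six steps, and it depends continuously on $\psi$ and on the initial measure.

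**Lemma 2.4.** *Let $\Theta\subset(0,\pi/2)$ be a compact interval, and let $D$ be a compact set of pairs $(a,b)$ with $1\le a<b\le\kappa$. There is an integer $J$ such that $J$ turns towards $\psi$ carry $Z(a,b,\phi)$ to $Z(a,b,\psi)$, for all $\phi,\psi\in\Theta$ and $(a,b)\in D$.*

**Proof.** If $g_{k-1}$ has measure $Z(a,b,\chi)$ in (2.7), then

$$\frac1{\alpha_{k-2}}-\frac1{\alpha_{k-1}}=(b-a)\cos2\chi,\qquad \frac{2s_k}{\alpha_{k-1}}=(b-a)\sin2\chi .$$

So $\hat\phi=\chi$. By Lemma 2.3, a turn changes $\phi$ first into $\pi/2-\phi+\eta_1$ and then into $\phi-\eta_1+\eta_2$, where

$$\eta_1=\min\{\arctan(cs),(\phi-\psi)_+\},\qquad \eta_2=\min\{\arctan(cs'),(\psi-\phi+\eta_1)_+\},$$

and $s,s'$ are the two values of $s_k$. Thus the angle moves towards $\psi$ without passing it. By (2.6), it either reaches $\psi$ or moves by at least $\arctan(c(1-a/b)\sin\phi\cos\phi)$. This amount has a positive lower bound on $D\times\Theta$. □

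We call these $J$ turns a *move to* $\psi$.

**Lemma 2.5.** *Suppose Assumption (Q) holds. Finitely many admissible steps with $\beta_k\ge0$ lead to a gradient whose measure has the form $Z(\lambda_-,\lambda_+,\phi)$.*

**Proof.** Suppose the current measure has atoms at $\lambda_\pm$ and at some $\lambda^*\in(\lambda_-,\lambda_+)$. Take plain steps. By Lemma 2.2, a subsequence of the measures converges to some $Z(\lambda_-,\lambda_+,\phi)$.

Choose $\psi'<\psi''$ so that the means of $Z(\lambda_-,\lambda_+,\psi')$ and $Z(\lambda_-,\lambda_+,\psi'')$ lie strictly on opposite sides of $\lambda^*$. Apply Lemma 2.4 with an interval containing $\phi,\psi',\psi''$. Far enough along the subsequence, a move to $\psi$ gives a measure as close as we wish to $Z(\lambda_-,\lambda_+,\psi)$, uniformly for $\psi\in[\psi',\psi'']$. Its support lies in the finite spectrum, so it has atoms at $\lambda_\pm$. By the intermediate value theorem, its mean equals $\lambda^*$ for some $\psi$.

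One plain step now removes the atom at $\lambda^*$ and keeps those at $\lambda_\pm$. We repeat the procedure. It begins with a plain step, so removed atoms do not return. □

**Theorem 2.1.** *Suppose Assumption (Q) holds. There exist admissible parameters for which the method (1.1) reaches $x^*$ in finitely many steps if and only if*

$$\frac{\lambda_+}{\lambda_-}>1+\frac\sigma u. \tag{2.8}$$

*In that case, they can be chosen so that exactly one $\beta_k$ is negative.*

**Proof.** Condition (2.8) says that $c>\lambda_-/(\lambda_+-\lambda_-)$. If it fails, every admissible $\theta_k$ satisfies (2.2), and Lemma 2.1 excludes termination.

Suppose (2.8) holds. By Lemmas 2.5 and 2.4, nonnegative parameters lead to $Z(\lambda_-,\lambda_+,\phi)$ with $\phi$ as small as we wish. Take a plain step, and then a deflected step with

$$\theta=-\frac{\tan\phi}{s}=-\frac{\lambda_-+(\lambda_+-\lambda_-)\sin^2\phi}{(\lambda_+-\lambda_-)\cos^2\phi}.$$

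For small $\phi$, we have $|\theta|\le c$. In Lemma 2.3 this choice gives $\eta=-\phi$, so the new gradient lies in the eigenspace of $\lambda_-$. One more plain step reaches $x^*$. □

**Theorem 2.2.** *Suppose Assumption (Q) holds.*

*(i) There are admissible parameters $\beta_k\ge0$ and a constant $\gamma_1>0$ such that $\|g_k\|\le e^{-\gamma_1k^2}$ for all large $k$.*

*(ii) There is a constant $\gamma_2>0$ such that, for any admissible parameters $\beta_k\ge0$, the method does not terminate and $\|g_k\|\ge e^{-\gamma_2k^2}$ for all large $k$.*

**Proof.** (i) Write $a=\lambda_-$ and $b=\lambda_+$. After the steps of Lemma 2.5, alternate plain steps and deflected steps with $\theta=c$. By Lemma 2.3, each pair of steps multiplies $\tan\phi$ by

$$\frac{R+c(b-R)}{R-c(R-a)}\ge 1+\frac{c(b-a)}b=:r>1 .$$

By (2.6), $s\le\kappa\cot\phi$. The deflected step multiplies $\|g\|$ by at most $\sqrt\kappa$. So the $j$th pair multiplies $\|g\|$ by $O(r^{-j})$, and (i) follows.

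(ii) We show by induction that $g_k\neq0$ and $g_k^Tg_{k-1}\le0$. This is true for $k=2$. If it is true for $k$, then $\beta_k^{LS}\ge s_k^2$ and $0\le\theta_k\le c$. From (2.1),

$$g_{k+1}^Td_{k-1}=\alpha_k(\theta_k-1)\beta_k^{LS}d_{k-1}^TAd_{k-1}\le-(1-c)\frac{\alpha_k}{\alpha_{k-1}}\|g_k\|^2 . \tag{2.9}$$

Hence $g_{k+1}\ne0$ and $g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}\le0$.

Since $0\le\theta_k<1$, (2.1) also gives $d_k^TAd_k\le g_k^TAg_k$. Together with $\|d_k\|\ge\|g_k\|$, this yields $1/\kappa\le\alpha_k\le1$ and $\|d_k\|\le\sqrt\kappa\|g_k\|$. Then (2.9) implies $s_{k+1}\ge(1-c)\kappa^{-3/2}s_k$, which proves (ii). □

## 3. A specific method with the optimal rate

The parameters in Theorems 2.1 and 2.2 use knowledge of the spectrum, and the number of preparatory steps depends on the problem. We now give a method that needs only $c$ and $\kappa$, and whose bound is uniform. It waits for a zigzag, and then rotates it through the angles at which the inverse step lengths are Chebyshev nodes.

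Fix $q$ with $q_*<q<(\kappa-1)/(\kappa+1)$, and an integer $m\geq1$ with $2q_*^{2m}<q^{2m}$. Put

$$\psi_j=\frac{(2j-1)\pi}{8m}\quad(1\le j\le m),\qquad \phi_0=\min\Big\{\frac{\pi}{8m},\frac q\kappa\Big\}.$$

Take $J$ from Lemma 2.4 for

$$\Theta=[\phi_0,\pi/2-\phi_0],\qquad D=\{(a,b):1\le a<b\le\kappa,\ b-a\ge2q\}.$$

For positive integers $M$ and $N$, a *cycle* consists of the following steps:

- for $j=1,\dots,m$, move to $\psi_j$ and take $2M$ plain steps;
- then move to $\pi/4$ and take $2N$ plain steps.

A cycle has $K=6J(m+1)+2mM+2N$ steps, and its first two steps are plain. The *signature* of a cycle that begins at $x_k$ is

$$\Gamma=(\log\alpha_k,\ \log s_{k+1},\ \log\alpha_{k+1},\ \log s_{k+2}).$$

**Algorithm 3.1** (with tolerances $\tau_1,\tau_2>0$).

*Step 1.* Take plain steps until the last two, numbered $k-2$ and $k-1$, satisfy

$$s_{k-1}\ge q,\qquad \frac{s_k}{\alpha_{k-1}}\le(1+\tau_1)\frac{s_{k-1}}{\alpha_{k-2}}. \tag{3.1}$$

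Then move to $\pi/4$ and go to Step 2.

*Step 2.* Perform cycles one after another. If the signature of a cycle is at distance more than $\tau_2$ from that of the first cycle of the present visit to Step 2, abandon it after its first two steps and return to Step 1.

Every $\beta_k$ is nonnegative and admissible, and it is computed from earlier step lengths and gradient norms.

For a cycle that starts from a measure $\nu$, let $\Gamma(\nu)$ be its signature and $\mathcal C\nu$ its final measure. Let $Q_\nu$ be the polynomial of degree $K$ by which it multiplies the gradient. For $(a,b)\in D$, write

$$Z_{a,b}=Z(a,b,\pi/4),\qquad H_-=[1,\tfrac{a+b}2],\qquad H_+=(\tfrac{a+b}2,\kappa],$$

$$F_\nu^-(\xi)=\frac{\nu([1,\xi])}{\nu(H_-)},\qquad F_\nu^+(\xi)=\frac{\nu([\xi,\kappa])}{\nu(H_+)}.$$

Let $\Delta(\nu)$ denote the distance from $\nu$ to $Z_{a,b}$. By Lemma 2.4,

$$\mathcal CZ(a,b,\phi)=Z_{a,b}\qquad\text{for all }\phi\in\Theta. \tag{3.2}$$

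**Lemma 3.1.** *There are $M,N$ and $\rho,\varepsilon_0\in(0,q)$ such that the following hold whenever $(a,b)\in D$ and $\Delta(\nu)\le\rho$.*

*(i) Both $\nu$ and $\mathcal C\nu$ have variance at least $q^2/2$, and give mass at least $1/4$ to each of $H_-$ and $H_+$.*

*(ii) The cycle multiplies $\|g\|$ by at most $q^K$.*

*(iii) $F^-_{\mathcal C\nu}(\xi)\ge F^-_\nu(\xi)$ for $\xi\le a+\varepsilon_0$, and $F^+_{\mathcal C\nu}(\xi)\ge F^+_\nu(\xi)$ for $\xi\ge b-\varepsilon_0$.*

**Proof.** First let $\nu=Z_{a,b}$, and write $Q=Q_\nu$. Put $z=(2\lambda-a-b)/(b-a)$, and let $z_0$ be its value at $\lambda=0$.

Two plain steps leave $Z(a,b,\psi)$ unchanged and contribute the zeros $z=\pm\cos2\psi$. The numbers $\pm\cos2\psi_j$ are the zeros of the Chebyshev polynomial $T_{2m}$. Hence

$$Q(\lambda)=S(\lambda)\Big(\frac{T_{2m}(z)}{T_{2m}(z_0)}\Big)^M\Big(\frac z{z_0}\Big)^{2N},$$

where $S$ is the polynomial contributed by the moves. It is independent of $M$ and $N$, and it depends continuously on $(a,b)$. By (3.2), $|S(a)|=|S(b)|>0$.

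Since $D$ is compact, we can choose $N$ so that $|S(\lambda)|\le|S(a)|\,(1+N(1-|z|))$ on $[a,b]$ for all $(a,b)\in D$. As $|z|^N(1+N(1-|z|))\le1$ there, we get

$$|Q(\lambda)|\le|z|^N|Q(a)|=|z|^N|Q(b)|\qquad(a\le\lambda\le b). \tag{3.3}$$

Next, $|z_0|\ge(\kappa+1)/(\kappa-1)$, so $T_{2m}(z_0)\ge\frac12q_*^{-2m}$. For large $M$ it follows that

$$|Q(a)|\le(2q_*^{2m})^M\max_D|S(a)|<q^K .$$

Fix such an $M$. Since $V(Z_{a,b})\ge q^2$, statements (i) and (ii) now hold for small $\rho$, by continuity and compactness.

The zeros of every $Q_\nu$ are real, and those of $Q$ lie in $(a,b)$ by Lemma 2.3. So there is $h\in(0,q)$ such that, for small $\rho$, all zeros of $Q_\nu$ lie in $(a+h,b-h)$. By (3.3), after reducing $\rho$ we can choose $\varepsilon_0\in(0,h)$ with

$$\max_{[a+h,\,b-h]}|Q_\nu|\le\min\{|Q_\nu(a+\varepsilon_0)|,\ |Q_\nu(b-\varepsilon_0)|\}.$$

These choices are uniform on $D$.

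Let $\xi\le a+\varepsilon_0$. The function $|Q_\nu|$ decreases on $(-\infty,a+h]$. It is therefore at least $|Q_\nu(\xi)|$ on $[1,\xi]$, and at most $|Q_\nu(\xi)|$ on the rest of $H_-$. Since $\mathcal C\nu$ is proportional to $Q_\nu^2\nu$, this proves the first inequality in (iii). The second is proved in the same way. □

**Theorem 3.1.** *There are $M,N,\tau_1,\tau_2$ and $C\ge1$, depending only on $c,\kappa,q$, such that Algorithm 3.1 satisfies*

$$\|g_{k+1}\|\le Cq^k\|g_1\|\qquad(k\ge0) \tag{3.4}$$

*for every problem satisfying Assumption (Q), in every dimension. This remains true if cases of equality in the tests are decided arbitrarily.*

**Proof.** We show that Step 2 can be left only when a wider part of the spectrum has appeared, which can happen only a bounded number of times.

Take $M,N,\rho,\varepsilon_0$ from Lemma 3.1. We choose four more constants in order. By compactness, each choice is uniform for $(a,b)\in D$.

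(a) By (3.2), there is $\rho_1\in(0,\rho]$ such that $\Delta(\nu)\le\rho_1$ implies $\Delta(\mathcal C\nu)\le\rho$.

(b) The signature determines the numbers $R_0,V_0,R_1,V_1$ of Lemma 2.2. By part (i) of that lemma, $\Gamma(\nu)=\Gamma(Z_{a,b})$ implies $\nu=Z_{a,b}$. So there is $\tau_2>0$ such that

$$\Delta(\nu)\le\rho\ \text{ and }\ \|\Gamma(\nu)-\Gamma(Z_{a,b})\|\le2\tau_2\quad\text{imply}\quad\Delta(\nu)\le\rho_1 .$$

(c) Consider the measures with $\Delta(\nu)\le\rho$ and

$$F_\nu^-(a+\varepsilon/4)\ge1-\varepsilon,\qquad F_\nu^+(b-\varepsilon/4)\ge1-\varepsilon, \tag{3.5}$$

$$F_\nu^-(a-\varepsilon)\le\varepsilon,\qquad F_\nu^+(b+\varepsilon)\le\varepsilon. \tag{3.6}$$

By Lemma 3.1(i), as $\varepsilon\to0$ they approach the measures $Z(a,b,\phi)$ with $\phi\in[\pi/6,\pi/3]\subset\Theta$. By (3.2), we can fix $0<\varepsilon\le\min\{\varepsilon_0,1/2\}$ so that they all satisfy

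$$\|\Gamma(\mathcal C\nu)-\Gamma(Z_{a,b})\|\le\tau_2/2 .$$

Put

$$\gamma=\kappa^{-2}\min\Big\{\frac{\varepsilon^3}{256},\ \frac{q^4}{16\kappa^2}\Big\}.$$

(d) Let $\nu$ be the measure of $g_{k-2}$ when (3.1) holds. In the notation of Lemma 2.2, we have $V_0\ge q^2$ and $V_1\le(1+\tau_1)^2V_0$. As $\tau_1\to0$, such measures approach the two-point measures of variance at least $q^2$. These have the form $Z(a,b,\phi)$ with $(a,b)\in D$ and $\phi\in\Theta$. Two plain steps and a move to $\pi/4$ carry them to $Z_{a,b}$.

We can therefore fix $\tau_1$ so that, whenever (3.1) holds, some pair $(a,b)\in D$ has the following two properties. First,

$$\nu([a-\varepsilon/8,\ b+\varepsilon/8])>1-\gamma. \tag{3.7}$$

Second, the measure $\nu^{(0)}$ with which Step 2 begins satisfies (3.5) and

$$\Delta(\nu^{(0)})\le\rho_1,\qquad \|\Gamma(\nu^{(0)})-\Gamma(Z_{a,b})\|<\tau_2/2 .$$

We attach one such pair to each visit to Step 2.

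Now consider a visit with pair $(a,b)$, and put $\nu^{(i+1)}=\mathcal C\nu^{(i)}$. By (a), (b) and induction, every cycle that is not abandoned starts with $\Delta\le\rho_1$. By Lemma 3.1, it multiplies $\|g\|$ by at most $q^K$ and preserves (3.5).

Suppose that the cycle starting from $\nu^{(i)}$ is abandoned. Then $i\ge1$ and

$$\|\Gamma(\nu^{(i)})-\Gamma(Z_{a,b})\|>\tau_2/2 .$$

By (c), one of the inequalities (3.6) fails for $\nu^{(i-1)}$. The two cases are symmetric, so assume that the first fails. Lemma 3.1(i) and (iii) give

$$\nu^{(i)}([1,a-\varepsilon])\ge\frac\varepsilon4,\qquad \nu^{(i)}([b-\varepsilon/4,\kappa])\ge\frac\varepsilon4,\qquad V(\nu^{(i)})\ge\frac{q^2}2 .$$

From $\nu^{(i)}$ until (3.1) next holds, all steps are plain. By Lemma 2.2(ii) with $h=\varepsilon/8$, every measure in this period gives mass at least $\gamma$ to each of $[1,a-7\varepsilon/8]$ and $[b-3\varepsilon/8,\kappa]$. If $(a',b')$ is the pair of the next visit, (3.7) forces

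$$a'\le a-\frac{3\varepsilon}4,\qquad b'\ge b-\frac\varepsilon2 .$$

Thus $b'-a'\ge b-a+\varepsilon/4$. It follows that Step 2 is visited at most $1+4\kappa/\varepsilon$ times.

During one visit to Step 1, $\sqrt V$ is nondecreasing and at most $\kappa$ along the plain steps that precede the move. Consider one of these steps, other than the last two, that multiplies $\|g\|$ by more than $q$. It starts with $\sqrt V\ge q$. Since the test (3.1) is not passed, it multiplies $\sqrt V$ by at least $1+\tau_1$. So there are at most $\log(\kappa/q)/\log(1+\tau_1)$ such steps in one visit.

Consequently, all but $B$ of the first $k$ steps either belong to completed cycles or multiply $\|g\|$ by at most $q$, where $B$ depends only on $c,\kappa,q$. Each remaining step multiplies $\|g\|$ by at most $\sqrt\kappa$. This proves (3.4) with $C=(\sqrt\kappa/q)^B$. No part of the argument depends on how equalities are decided. □

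**Theorem 3.2.** *For every $c\in(0,1)$ and $\kappa>1$, there are a method satisfying (1.1)–(1.2) and a sequence $\epsilon_k\to0$ such that*

$$\|g_{k+1}\|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+\epsilon_k\Big)^k\|g_1\|\qquad(k\ge1) \tag{3.8}$$

*for every problem satisfying Assumption (Q), in every dimension. The method computes $\beta_k\ge0$ from earlier step lengths and gradient norms. Both $\theta_k$ and the angle between $d_k$ and $-g_k$ tend to zero. No method of the form (1.1) satisfies (3.8) with a smaller constant in place of $q_*$.*

**Proof.** Take $q_j\downarrow q_*$ with $q_1<(\kappa-1)/(\kappa+1)$. Let $C_j$ be the constant of Theorem 3.1 for $c/j$, $\kappa$ and $q_j$. In stage $j$, start the corresponding algorithm afresh and run it for $K_j$ steps, where $K_j\ge1+j\log(C_1\cdots C_{j+1})$.

Let $j(i)$ be the stage that contains step $i$. If $j(k)=j+1$, then

$$\frac1k\log\frac{\|g_{k+1}\|}{\|g_1\|}\le\frac1j+\frac1k\sum_{i=1}^k\log q_{j(i)} .$$

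The right side is independent of the problem and tends to $\log q_*$. This gives (3.8). Moreover, $0\le\theta_k\le c/j(k)$, and the tangent of the angle between $d_k$ and $-g_k$ is $\theta_ks_k\le\theta_k\sqrt\kappa$.

The last statement is the classical lower bound for Krylov methods [15], whose proof we recall. Let $\lambda_0,\dots,\lambda_k$ be the extreme points of $T_k$ transferred to $[1,\kappa]$, and let $L_i$ be their Lagrange polynomials. Then

$$\Lambda:=\sum_i|L_i(0)|=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le q_*^{-k}.$$

Let $g_1$ have spectral mass $|L_i(0)|/\Lambda$ at $\lambda_i$. Any method (1.1) gives $g_{k+1}=p(A)g_1$ with $\deg p\le k$ and $p(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_iL_i(0)p(\lambda_i)\le\Lambda\,\frac{\|g_{k+1}\|}{\|g_1\|}.$$

Hence $\|g_{k+1}\|\ge q_*^k\|g_1\|$. □

For a nonquadratic function, an exact plain step still gives $\mu_k=0$ at the next step. So Algorithm 3.1 remains in the class (1.2).

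**Corollary 3.1.** *Let $c\in(0,1)$ and $q'\in(q_*,1)$. Choose $q<q'$ as above, and an integer $K_0$ with $Cq^{K_0}<(q')^{K_0}$. Apply Algorithm 3.1, started afresh every $K_0$ steps, to a twice continuously differentiable $f$, with $g_{k+1}^Td_k=0$ and $f(x_{k+1})\le f(x_k)$. Suppose $x_k\to x^*$, where $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$. Then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le q'.$$

**Proof.** Near $x^*$, the quantities $f(x)-f(x^*)$ and $\|\nabla f(x)\|^2$ are comparable. Hence $\|g_l\|\le C'\|g_k\|$ for a constant $C'$, all large $k$ and all $l\ge k$. It therefore suffices to show that only finitely many periods of $K_0$ steps multiply $\|g\|$ by more than $(q')^{K_0}$.

Suppose there are infinitely many. Within each of them, all gradient norms are comparable. Divide the gradients and directions of each period by the norm of its first gradient. Pass to a subsequence on which the first gradient converges and all tests have the same outcomes. We have

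$$g_{k+1}=g_k+\alpha_kA_kd_k,\qquad \alpha_k=\frac{\|g_k\|^2}{d_k^TA_kd_k},$$

where the mean Hessian $A_k$ on the step tends to $\nabla^2f(x^*)$. By induction on the steps, the periods converge to a run of Algorithm 3.1 on a quadratic with this Hessian, with some decision in cases of equality. This run multiplies $\|g\|$ by at least $(q')^{K_0}$ in $K_0$ steps, which contradicts Theorem 3.1. □

The constants in this section come from compactness arguments and may be very large. We make no claim about the practical efficiency of Algorithm 3.1, and we do not know how quickly $\epsilon_k$ in (3.8) can tend to zero.
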